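\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theo}{\textbf{Theorem}}
\newtheorem{lem}[theo]{\textbf{Lemma}}
\newtheorem{cor}[theo]{\textbf{Corollary}}
\newtheorem{rem}{\textbf{Remark}}[section]
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ty}{\widetilde{y}}
\newcommand{\QEDA}{\hfill\ensuremath{\blacksquare}}

\begin{document}

\title{A Short Proof that Linear RNNs Learn\\ Linear Dynamic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of Wang et al.\ states that stochastic gradient descent on a wide,
randomly initialized linear recurrent network competes with every stable linear
system. The width and the number of samples are polynomial in the inverse
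stability margin and independent of the sequence length. We give a short proof
for the same algorithm, the same losses, and a range of parameters that contains
theirs. One observation drives the random matrix analysis: on the states that it
can reach in a few steps, a Gaussian recurrence is multiplication by a single
tall Gaussian matrix. A target can then be matched by changing only the input
weights, and one inequality for an SGD step gives both the training and the
population bound. The only result we quote is the classical bound on the
singular values of a Gaussian matrix. The polynomial bounds also improve.
\end{abstract}

\section{Introduction}
A linear recurrent neural network (RNN) is the simplest model in which gradient
descent has to cope with a weight matrix that is reused over time. Training one
is also a natural approach to system identification. An unknown system
\begin{equation}\label{target}
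p_t=Cp_{t-1}+Dx_t,\qquad \ty_t=Gp_t,\qquad p_0=0,
\end{equation}
maps inputs $x_t\in\bR^d$ to outputs $\ty_t\in\bR^{d_y}$, and we try to imitate
it with a student network of width $m$,
\begin{equation}\label{student}
h_t=Wh_{t-1}+Ax_t,\qquad f_t=Bh_t,\qquad h_0=0,
\end{equation}
where $W\in\bR^{m\times m}$, $A\in\bR^{m\times d}$ and $B\in\bR^{d_y\times m}$.

The training loss is not convex in $(W,A)$. Nevertheless, the main theorem of
Wang, Wang, Yi, Shen, Hu and Cao \cite{wang} says that stochastic gradient
descent (SGD) from a Gaussian initialization does as well as any stable system
(\ref{target}), with polynomial width and sample size. Their argument needs a
long series of random matrix estimates. Two questions lie behind these
estimates:
\begin{itemize}
\item \emph{Why is every stable system within reach of a small change to the
random network?}
\item \emph{Why does the network stay stable during training, however long the
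sequences are?}
\end{itemize}

In this paper we answer both with one lemma: the controllability matrix of a
Gaussian recurrence is well conditioned. This leads to {\bf a short,
self-contained proof of the theorem of \cite{wang}, with no $\epsilon$-nets, no
pairwise orthogonality estimates and no Rademacher complexity}.

\section{Problem Formulation}
Fix $0<\rho_C<1$ and $c_\rho\ge1$. Let $\cS$ be the class of systems
(\ref{target}), of any order, with
\begin{equation}\label{stable}
\|GC^jD\|\le c_\rho\rho_C^j\qquad\text{for all }j\ge0 .
\end{equation}
This includes the class of \cite{wang}, where $\|C^jD\|\le c_\rho\rho_C^j$ and
$\|G\|=\Theta(1)$, once the bound on $\|G\|$ is absorbed into $c_\rho$.

A sample is a pair of sequences $x=(x_1,\dots,x_T)$ and $y=(y_1,\dots,y_T)$ drawn
from an unknown distribution $\cD$. The labels need not come from a linear
system. Given a loss $L$, a sequence $u$ of predictions costs
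\[
F(y,u)=\frac1T\sum_{t=1}^TL(y_t,u_t),
\]
and the benchmark is
\[
OPT_{\rho_C}=\inf_{(C,D,G)\in\cS}\ \E_{(x,y)\sim\cD}\,F(y,\ty(x)).
\]
We train $\theta=(W,A)$ and keep $B$ fixed. The output sequence of
(\ref{student}) is written $f(\theta,x)$, or $f(\theta)$ when $x$ is clear.

\section{Our Result}
We prove the following form of \cite[Theorem 1]{wang}.

\begin{theo}\label{informal}
(Informal) Let the inputs be bounded, let $L$ be convex with gradients of at most
linear growth, and initialize the entries of $W$ from $N(0,\rho_C/m)$. For all
$\epsilon,\delta>0$ there are $m^*$ and $K$, both of size
$poly(\frac1{1-\rho_C},\frac1\epsilon,\log\frac1\delta,c_\rho,d)$, with the
following property. For every $m\ge m^*$ and every $T$, with probability at least
$1-\delta$, SGD with a suitable step size satisfies
\[
\frac1K\sum_{k=0}^{K-1}\E_{(x,y)\sim\cD}\,F(y,f(\theta_k,x))
\le OPT_{\rho_C}+\epsilon .
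\]
\end{theo}

\begin{rem}
The formal statement in \cite[Theorem 4]{wang} bounds the training loss for a
particular step size, number of steps and width. Theorems \ref{main} and
\ref{gen} below allow a range of these parameters, and Corollary \ref{source}
shows that the choice made in \cite{wang} is covered.
\end{rem}

\subsection{Scale of the Parameters and Comparison with Previous Results}
Write $N$ for the inverse stability margin, and suppress logarithms, $c_\rho$,
$d$ and the constant of the loss. The bounds compare as follows.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|cc}
 & \cite{wang} & this paper\\ \hline
steps, training loss & $N^{20}\epsilon^{-4}$ & $N^{7}\epsilon^{-2}$\\
steps, population loss & $N^{20}\epsilon^{-4}$ & $N^{14}\epsilon^{-4}$\\
width & $N^{72}\epsilon^{-14}+\delta^{-1}$ & $N^{27}\epsilon^{-6}$
\end{tabular}
\end{center}
Our number of steps does not depend on $m$. We have not tried to optimize the
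exponents.

\subsection{Our Techniques}
The proof in \cite{wang} has separate lemmas for the powers of $W_0$, the tails
of the series, the lengths of the vectors $W_0^jA_0v$, their inner products, the
initial outputs, linearization and truncation. It then builds a comparator from
a double sum of low-rank changes to $W_0$, and ends with a Rademacher bound. We
keep the plan of comparing SGD with a point near the initialization, and change
the steps as follows.

\emph{1) One random matrix lemma.} After normalization, the map
$(h,x)\mapsto W_0h+A_0x$ is a tall Gaussian matrix on the states reachable in
$\tau$ steps, so it nearly preserves length. Iterating it bounds all singular
values of the controllability matrix at once (Lemma \ref{krylov}). The same
lemma, with many input columns, bounds the powers of $W_0$.

\emph{2) A comparator that leaves $W_0$ alone.} The output is linear in $A$, so
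matching the target on the first $\tau$ lags is a linear system, which a
pseudoinverse solves. SGD still trains both $W$ and $A$.

\emph{3) One inequality per step.} We keep a negative squared-gradient term in
the convexity inequality (Lemma \ref{loss}). The resulting bound (\ref{step})
confines the iterates and gives both the training and the population guarantee.
No separate bound on the outputs or losses along the trajectory is needed.

{\bf Notation.} $\|\cdot\|$ is the Euclidean or operator norm and $\|\cdot\|_F$
is the Frobenius norm. For parameters, $\|\theta\|^2=\|W\|_F^2+\|A\|_F^2$. For a
sequence, $\|u\|_\infty=\max_{t\le T}\|u_t\|$. The derivative of $f$ in the
direction $\dot\theta$ is $\nabla f(\theta)\cdot\dot\theta$.

\section{Related Works}
{\bf Learning Linear Systems.} Hardt, Ma and Recht \cite{hardt} analyzed gradient
descent for systems that satisfy a condition on the transfer function. Spectral
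filtering \cite{hazan1,hazan2} takes a convex route. The theorem proved here is
due to Wang et al.\ \cite{wang}, and theirs is the only earlier proof we know.

{\bf Over-Parameterization.} Linearizing a wide network is the neural tangent
kernel method \cite{jacot}. Like \cite{wang}, we combine it with the analysis of
online gradient descent \cite{zinkevich}, in the manner of Cao and Gu \cite{cao}.
Nonlinear RNNs are treated in \cite{als,al}, and diagonal ones in \cite{cayci}.
Emami et al.\ \cite{emami} showed that, for fixed $T$ and infinite width, a linear
RNN trains like a weighted convolution. In their kernel the input weights
contribute at every lag. Our comparator is a finite-width form of that fact.

{\bf Gaussian Recurrences.} Revealing a Gaussian matrix along Gram--Schmidt
directions is a standard device \cite{bayati,als,emami,wang}. Bounding an operator
norm by splitting into blocks is also used in \cite{als,wang}, together with
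nets. Our change is to apply one singular value bound to all the revealed columns
together. Seleznova \cite{seleznova} gives exact second moments of the states for
complex Gaussian weights.

{\bf Unbounded Losses.} Convex losses with linearly growing gradients were
studied by Telgarsky \cite{telgarsky} and by Jacobsen and Cutkosky
\cite{jacobsen}. Absorbing the squared gradient is familiar for smooth losses
\cite{srebro}, and Lemma \ref{loss} adapts the textbook proof of co-coercivity
\cite{nesterov}. The population bound is an online-to-batch conversion \cite{ccg}
by the exponential method of Freedman \cite{freedman}.

\section{Problem Setup and Main Results}
As in \cite{wang}, $d_y\le d$. We assume that $\|x_t\|\le1$, that each
$L(y_t,\cdot)$ is convex on $\bR^{d_y}$, and that for some $l_0\ge1$
\begin{equation}\label{lip}
\|z\|\le l_0(1+\|u\|)\qquad\text{for all }z\in\partial_uL(y_t,u).
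\end{equation}
Up to a constant factor in $l_0$, this follows from the assumptions of
\cite{wang}.\footnote{There the labels are bounded, which turns the local
Lipschitz condition into (\ref{lip}). If $\|x_t\|\le X$, replace $x$ by $x/X$ and
$L(y,u)$ by $L(y,Xu)$. This changes neither the losses nor the iterates.}
Where $L$ is not differentiable, any measurable choice of subgradient may be
used. In statements about $\cD$ we assume $\E|F(y,0)|<\infty$, so that the
population losses are finite.

\begin{algorithm}
\caption{SGD for a linear RNN \cite{wang}}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} step size $\eta$, scale $0<\sigma<1$, samples
$(x^k,y^k)$.
\STATE {\bfseries Initialization:} draw all entries independently, from
$N(0,\frac{\sigma^2}m)$ for $W_0$, $N(0,\frac1m)$ for $A_0$, and
$N(0,\frac1{d_y})$ for $B$.
\FOR{$k=0,\dots,K-1$}
\STATE $g_k=\nabla_\theta F(y^k,f(\theta_k,x^k))$
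\STATE $\theta_{k+1}=\theta_k-\eta g_k$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $0<\epsilon\le1$, $0<\delta\le e^{-1}$ and $\rho_C\le\sigma<1$. With a large
absolute constant $c_0$, define
\begin{gather*}
N=\frac1{1-\sigma},\qquad \ell=3l_0c_\rho N,\qquad
\Lambda=\frac{\ell d}{\epsilon\delta},\\
\tau=\Big\lceil c_0\Big(\frac{\log\Lambda}{\log(1/\sigma)}
+\log\frac1\delta\Big)\Big\rceil,\\
J=48N^2,\qquad R=5c_\rho d\sqrt\tau,\qquad S=68N\tau^{3/2}.
\end{gather*}
Here $\tau$ is the number of lags to be matched, and $\ell$ bounds the slope of
the loss near a target output. The Jacobian of the network will be at most
$J\sqrt m$, the distance to the comparator at most $R/\sqrt m$, and
$\sum_j\|W_0^j\|$ at most $S$. We choose $c_0\ge2$ so that
\begin{equation}\label{tau}
\gamma:=S^3\sigma^\tau\le\frac{\epsilon\delta}{8R\ell},\qquad
600\,\tau^3e^{-\tau/2}\le\frac\delta4 .
\end{equation}
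Such an absolute constant exists. Indeed $\Lambda\ge3$,
$\sigma^\tau\le\Lambda^{-c_0}$ and $\tau\le3c_0\Lambda^2$, so
$\gamma R\ell/(\epsilon\delta)=\cO(c_0^5\Lambda^{15-c_0})$. The second inequality
follows from $\tau\ge c_0\log(1/\delta)\ge c_0$.

\begin{theo}\label{main}
Put $\alpha=\eta m$ and $\Delta=R+2\alpha KJ\ell$. Suppose that
\begin{equation}\label{cond}
\alpha\le\frac{\epsilon}{2J^2\ell^2},\quad
\alpha K\ge\frac{R^2}{\epsilon},\quad
\sqrt m\ge\frac{4SJ\ell\Delta^2}{\epsilon}.
\end{equation}
Then, with probability at least $1-\delta$ over the initialization, the following
holds for every $T$, all samples and every system in $\cS$:
\begin{equation}\label{regret}
\frac1K\sum_{k=0}^{K-1}
\big\{F(y^k,f(\theta_k,x^k))-F(y^k,\ty(x^k))\big\}\le3\epsilon .
\end{equation}
\end{theo}

For the population loss we need one more condition.

\begin{theo}\label{gen}
Suppose also that the samples are drawn i.i.d.\ from $\cD$, independently of the
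initialization, and that
\begin{equation}\label{condK}
K\ge4(J\ell\Delta/\epsilon)^2\log(1/\delta).
\end{equation}
Then, with probability at least $1-2\delta$,
\begin{equation}\label{pop}
\frac1K\sum_{k=0}^{K-1}\E_{(x,y)\sim\cD}\,F(y,f(\theta_k,x))
-OPT_{\rho_C}\le5\epsilon .
\end{equation}
\end{theo}

To obtain Theorem \ref{informal}, take $\sigma=\sqrt{\rho_C}$, so that
$N\le2/(1-\rho_C)$, and take $\alpha=R^2/(\epsilon K)$, so that
$\Delta\le3R^2J\ell/\epsilon$. Then (\ref{cond}) holds when
\[
K\ge2(RJ\ell/\epsilon)^2,\qquad m\ge m^*:=36^2S^2R^8(J\ell/\epsilon)^6,
\]
and (\ref{condK}) holds when $K\ge36(RJ\ell/\epsilon)^4\log(1/\delta)$. Finally,
rescale $\epsilon$ and $\delta$.

The next corollary recovers \cite[Theorem 4]{wang} with its own parameters.
Its proof is a substitution, given in Appendix \ref{app:source}.

\begin{cor}\label{source}
Treat $c_\rho$ and $d$ as constants. Let $0<\rho_0<1$, $N_0=1/(1-\rho_0)$ and
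$\rho=\rho_0^2/(1+10\log^2m/\sqrt m)$, and suppose $\rho_C\le\rho$. Let $\sigma$
be $\sqrt\rho$ or $\rho$. Let $T_{max}\ge1$ satisfy
$T_{max}=\Omega(\log m/\log(1/\rho_0))$, as the truncation length of \cite{wang}
does, and set
\begin{gather*}
b=\sqrt{\log(T_{max}/\delta)},\qquad
\nu=\Theta\Big(\frac{\epsilon^2}{N_0^{12}T_{max}^4l_0^6b^6}\Big),\\
\eta=\Theta\Big(\frac{\nu\epsilon}{mb^2}\Big),\qquad
K=\Theta\Big(\frac{T_{max}^4b^4}{\nu\epsilon^2}\Big).
\end{gather*}
If $\epsilon$ is small and $m=\Omega(K^4\epsilon^2N_0^{-8}b^{-6}+\delta^{-1})$,
then the left sides of (\ref{regret}) and (\ref{pop}) are $\cO(\epsilon)$, with
the probabilities stated above.
\end{cor}

\begin{rem}
Three conventions of \cite{wang} are made explicit here. The relation
$\rho_C\le\rho$ is not written in its Theorem 4, but is assumed in its Theorem 1
and in its existence proof. A factor $c_\rho$ in the distance to its comparator
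is absorbed into $\cO(\cdot)$, whereas Theorem \ref{main} displays the dependence
on $c_\rho$. Lastly, its algorithm uses the variance $\rho/m$ and its analysis
uses $\rho^2/m$, so we allow both.
\end{rem}

\section{Preliminary Properties}
This section states the four lemmas that we use. Their proofs are in Appendices
\ref{app:krylov}--\ref{app:loss}. We assume (\ref{cond}) throughout. In
particular $m\ge16S^2R^2\ge16d\tau^3$. Call a matrix \emph{normalized Gaussian}
if its entries are i.i.d.\ $N(0,1/m)$.

\subsection{Properties of Random Matrices}
\begin{lem}\label{krylov}
Let $Z\in\bR^{m\times m}$ and $U\in\bR^{m\times r}$ be independent normalized
Gaussian matrices, with $m\ge16r\tau^3$. With probability at least
$1-2e^{-\tau/2}$, all $r\tau$ singular values of
\[
[\,U,\ ZU,\ \dots,\ Z^{\tau-1}U\,]
\]
lie in $[\frac12,2]$.
\end{lem}

From now on $Z=W_0/\sigma$. Let $H\in\bR^{\tau d_y\times m}$ be the observability
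matrix, whose block rows are $B,BZ,\dots,BZ^{\tau-1}$. Lemma \ref{krylov} has the
following consequences.

\begin{lem}\label{init}
With probability at least $1-\delta/4$:
\begin{enumerate}
\item[(a)] the singular values of $\sqrt{d_y/m}\,H$ lie in $[\frac12,2]$;
\item[(b)] $\sum_{j\ge0}\|W_0^j\|\le S$ and $\sum_{j\ge\tau}\|W_0^j\|\le\gamma$;
\item[(c)] $\sum_{j\ge0}\|W_0^jA_0\|\le3N$ and
$\sum_{j\ge0}\|BW_0^j\|\le3N\sqrt m$.
\end{enumerate}
\end{lem}

\subsection{Properties of the Linear RNN and the Loss}
The sums in Lemma \ref{init} run over all lags, so the next bounds do not depend
on $T$.

\begin{lem}\label{lin}
Assume the conclusions of Lemma \ref{init}, and let
$\omega=\|\theta-\theta_0\|\le1/(2S)$. For every input sequence, every direction
$\dot\theta$, and every $\theta^*$ of the form $(W_0,A^*)$,
\begin{gather}
\|\nabla f(\theta)\cdot\dot\theta\|_\infty\le J\sqrt m\,\|\dot\theta\|,
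\label{jac}\\
\begin{aligned}
\|f(\theta)+\nabla f(\theta)\cdot(\theta^*-\theta)&-f(\theta^*)\|_\infty\\
&\le S\omega J\sqrt m\,\|\theta^*-\theta\|.
\end{aligned}\label{taylor}
\end{gather}
\end{lem}

By (\ref{stable}), every target output has norm at most $c_\rho N$. By
(\ref{lip}), the subgradients of the loss have norm at most $\ell$ on the ball
$\mathcal B=\{v:\|v\|\le c_\rho N+1\}$.

\begin{lem}\label{loss}
Let $\phi=L(y_t,\cdot)$, $v\in\mathcal B$ and $0<\lambda\le1/(4l_0)$. For every
$u\in\bR^{d_y}$ and $z\in\partial\phi(u)$,
\[
-\ell\|u-v\|\le\phi(u)-\phi(v)
\le\langle z,u-v\rangle-\tfrac\lambda2\|z\|^2+\lambda\ell^2 .
\]
\end{lem}

\section{Proof of Theorem \ref{main}}\label{sec:main}
Theorem \ref{main} combines an optimization statement, Theorem \ref{opt}, with an
existence statement, Theorem \ref{exist}. Call $\theta^*=(W_0,A^*)$ a
\emph{comparator} for a system in $\cS$ if, for all input sequences $x$ of all
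lengths,
\begin{equation}\label{comp}
\|A^*-A_0\|_F\le\frac R{\sqrt m},\quad
\|f(\theta^*,x)-\ty(x)\|_\infty\le\frac\epsilon{2\ell}.
\end{equation}

\begin{theo}\label{opt}
Assume the conclusions of Lemma \ref{init}. Then (\ref{regret}) holds for every
system in $\cS$ that has a comparator.
\end{theo}

{\bf Proof:} Let $X_k$ be the $k$-th summand in (\ref{regret}), and put
\[
\Delta_k=\sqrt m\,\|\theta_k-\theta^*\|,\qquad
\xi_k=\frac{\Delta_k^2-\Delta_{k+1}^2}{2\alpha}.
\]
Consider a step $k<K$ with $\Delta_k\le\Delta$. On the input $x^k$, let
\[
u=f(\theta_k),\qquad v=u+\nabla f(\theta_k)\cdot(\theta^*-\theta_k).
\]
We have $\omega=\|\theta_k-\theta_0\|\le2\Delta/\sqrt m$, so (\ref{cond}) gives
$S\omega\le\epsilon/(2J\ell\Delta)\le\frac12$. By Lemma \ref{lin} and
(\ref{comp}),
\begin{equation}\label{uv}
\|u-v\|_\infty\le J\Delta_k,\qquad
\|v-\ty(x^k)\|_\infty\le\epsilon/\ell .
\end{equation}
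In particular $v_t\in\mathcal B$ for all $t$.

Let $z_t$ be the subgradient of $L(y^k_t,\cdot)$ at $u_t$ that the algorithm
uses, and let $P_k=\frac1T\sum_t\|z_t\|^2$. The chain rule and (\ref{jac}) give
$\|g_k\|^2\le mJ^2P_k$. Expanding $\Delta_{k+1}^2$,
\begin{align*}
\xi_k&=\langle g_k,\theta_k-\theta^*\rangle-\frac\eta2\|g_k\|^2\\
&\ge\frac1T\sum_t\langle z_t,u_t-v_t\rangle-\frac{\alpha J^2}2P_k .
\end{align*}
Now average Lemma \ref{loss} over $t$. For $0<\lambda\le1/(4l_0)$,
\begin{equation}\label{step}
\begin{aligned}
-J\ell\Delta_k&\le F(y^k,u)-F(y^k,v)\\
&\le\xi_k-\frac{\lambda-\alpha J^2}{2}P_k+\lambda\ell^2 .
\end{aligned}
\end{equation}
We use two values of $\lambda$. Both are allowed, because
$2\alpha J^2\le\epsilon/\ell^2\le1/(4l_0)$.

First take $\lambda=\alpha J^2$. The two ends of (\ref{step}) give
\begin{equation}\label{lower}
-\xi_k\le J\ell\Delta_k+\alpha J^2\ell^2,
\end{equation}
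so $\Delta_{k+1}^2=\Delta_k^2-2\alpha\xi_k\le(\Delta_k+2\alpha J\ell)^2$. Since
$\Delta_0\le R$, induction shows that $\Delta_k\le R+2\alpha kJ\ell\le\Delta$ for
all $k\le K$. Thus the bounds above hold at every step.

Next take $\lambda=\epsilon/\ell^2$. By (\ref{uv}), replacing $v$ with $\ty(x^k)$
changes the loss by at most $\epsilon$. Hence
\begin{equation}\label{upper}
X_k\le\xi_k-\frac{\epsilon}{4\ell^2}P_k+2\epsilon .
\end{equation}
The $\xi_k$ telescope:
\begin{equation}\label{tele}
\sum_{k=0}^{K-1}\xi_k\le\frac{R^2}{2\alpha}\le\frac{K\epsilon}2 .
\end{equation}
Summing (\ref{upper}) now proves (\ref{regret}). \QEDA

It remains to produce the comparators.

\begin{theo}\label{exist}
With probability at least $1-\delta$, the conclusions of Lemma \ref{init} hold
and every system in $\cS$ has a comparator.
\end{theo}

Let $Y$ have the block rows $\sigma^{-j}GC^jD$ for $0\le j<\tau$. By Lemma
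\ref{init}(a), $H$ has full row rank. With $H^+=H^\top(HH^\top)^{-1}$, we take
\begin{equation}\label{astar}
A^*=A_0+H^+(Y-HA_0).
\end{equation}
Then $HA^*=Y$, which says that
\begin{equation}\label{match}
BW_0^jA^*=GC^jD\qquad\text{for }0\le j<\tau .
\end{equation}
Appendix \ref{app:exist} bounds $A^*-A_0$ and the remaining lags. Theorems
\ref{opt} and \ref{exist} together give Theorem \ref{main}.

\section{Proof of Theorem \ref{gen}}
Fix a system in $\cS$ whose population loss is at most $OPT_{\rho_C}+\epsilon$,
and condition on an initialization as in Theorem \ref{exist}. We keep the
notation of Section \ref{sec:main}. Let $\E_k$ be the expectation over the $k$-th
sample given the earlier ones. Then $\E_kX_k$ is the population loss of
$\theta_k$ minus that of the fixed system.

The negative term in (\ref{upper}) controls the fluctuations of $\xi_k$. Indeed
\[
|\xi_k|\le\frac\Delta\alpha|\Delta_k-\Delta_{k+1}|
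\le\frac\Delta\alpha\sqrt m\,\eta\|g_k\|\le J\Delta\sqrt{P_k}.
\]
So with $\mu=\epsilon/(2J\ell\Delta)^2$, inequality (\ref{upper}) gives
\[
X_k-2\epsilon\le\xi_k-\mu\xi_k^2 .
\]
By (\ref{lower}), $-\mu\xi_k\le2\mu J\ell\Delta\le1$. Since $e^s\le1+s+s^2$ for
$s\le1$,
\[
\E_ke^{-\mu\xi_k}\le1-\mu(\E_kX_k-2\epsilon)\le e^{-\mu(\E_kX_k-2\epsilon)} .
\]
Taking conditional expectations one step at a time, we get
\[
\E\exp\Big(\mu\sum_{k=0}^{K-1}(\E_kX_k-2\epsilon-\xi_k)\Big)\le1 .
\]
By Markov's inequality, (\ref{tele}) and (\ref{condK}), with probability at least
$1-\delta$,
\[
\frac1K\sum_{k=0}^{K-1}\E_kX_k
\le3\epsilon+\frac{\log(1/\delta)}{\mu K}\le4\epsilon .
\]
This proves (\ref{pop}). \QEDA

\begin{rem}
In \cite[Theorem 1]{wang} the average runs over $k=1,\dots,K$. For that version,
write $K+1$ for $K$ in the definition of $\Delta$ and start the sums at $k=1$.
Since $\Delta_1^2\le(R+1)^2\le2R^2$, the bound in (\ref{tele}) becomes
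$K\epsilon$, which is all that we used.
\end{rem}

\section{Conclusion}
We have given a short proof of the theorem of Wang et al., with smaller
polynomial bounds. A wide Gaussian recurrence stores its recent inputs almost
isometrically, apart from the decay $\sigma^j$. This one property makes the
network stable under small perturbations, and it lets the input weights alone
represent any stable system. The rest is a telescoping sum for online gradient
descent.

\appendices
\section{Proof of Lemma \ref{krylov}}\label{app:krylov}
The following classical bound is the only result that we quote.

\begin{lem}\label{gauss}
(\cite[Corollary 5.35]{vershynin}) Let $n_1\ge n_2$ and $s\ge0$. With probability
at least $1-2e^{-s^2/2}$, all singular values of an $n_1\times n_2$ matrix with
i.i.d.\ $N(0,1)$ entries lie within $\sqrt{n_2}+s$ of $\sqrt{n_1}$.
\end{lem}

Let $a_1,\dots,a_r$ be the columns of $U$. For $i=1,\dots,r(\tau-1)$, let $q_i$
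be the $i$-th orthonormal vector that Gram--Schmidt produces from
$a_1,\dots,a_i$, and set $a_{r+i}=Zq_i$. With $Q=[q_1,\dots,q_{r(\tau-1)}]$, put
\[
\Gamma=[a_1,\dots,a_{r\tau}]=[\,U,\ ZQ\,].
\]

The matrix $\Gamma$ is normalized Gaussian. To see this, we show by induction
that, given $a_1,\dots,a_{r+i-1}$, the matrix $Z$ maps any orthonormal basis of
$\{q_1,\dots,q_{i-1}\}^\perp$ to independent $N(0,I/m)$ vectors. This is clear for
$i=1$. The given vectors determine $q_i$, so we may choose a basis that contains
it. Then $a_{r+i}=Zq_i$ is a fresh $N(0,I/m)$ vector, independent of the images
of the other basis vectors, and the claim for $i+1$ follows. Since $r\tau\le m$,
Gram--Schmidt almost surely never breaks down.

Apply Lemma \ref{gauss} with $s=\sqrt\tau$. Since
$2\sqrt{r\tau/m}\le\beta:=1/(2\tau)$, the singular values of $\Gamma$ lie in
$[1-\beta,1+\beta]$ with probability at least $1-2e^{-\tau/2}$.

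On this event, take any $u_1,\dots,u_\tau\in\bR^r$ and run the recurrence
$v_0=0$, $v_j=Zv_{j-1}+Uu_j$. By induction $v_j$ lies in the span of
$a_1,\dots,a_{jr}$. So for $j\le\tau$ the vector $v_{j-1}$ is in the range of
$Q$, and
\[
v_j=\Gamma\begin{pmatrix}u_j\\ Q^\top v_{j-1}\end{pmatrix}.
\]
Therefore $\|v_j\|^2$ lies between $(1-\beta)^2$ and $(1+\beta)^2$ times
$\|u_j\|^2+\|v_{j-1}\|^2$. Iterating,
\[
(1-\beta)^{2\tau}\sum_j\|u_j\|^2\le\|v_\tau\|^2
\le(1+\beta)^{2\tau}\sum_j\|u_j\|^2 .
\]
Finally $v_\tau=\sum_jZ^{\tau-j}Uu_j$, while $(1-\beta)^\tau\ge\frac12$ and
$(1+\beta)^\tau\le2$. \QEDA

\section{Proof of Lemma \ref{init}}
Let $r=\lfloor m/(16\tau^3)\rfloor\ge m/(32\tau^3)$ and $n=288\tau^3$. Draw
auxiliary normalized Gaussian matrices $U_1,\dots,U_n\in\bR^{m\times r}$,
independent of each other and of the network. The matrix $V=[U_1,\dots,U_n]$ has
at least $9m$ columns. Lemma \ref{gauss} with $s=\sqrt m$ gives
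$VV^\top\succeq I$, except with probability $2e^{-m/2}$. Apply Lemma \ref{krylov}
to the pairs
\[
(Z^\top,\sqrt{d_y/m}\,B^\top),\quad(Z,A_0),\quad(Z,U_1),\dots,(Z,U_n).
\]
By (\ref{tau}), the total failure probability is at most
$2(n+3)e^{-\tau/2}\le\delta/4$. The first pair gives (a).

For (b), let $\kappa=34\tau^{3/2}$, so that $S=2\kappa N$. For $j<\tau$,
\[
\|Z^j\|^2\le\|Z^jV\|^2\le\sum_{i=1}^n\|Z^jU_i\|^2\le4n\le\kappa^2 .
\]
Hence $\sum_{j<\tau}\|W_0^j\|\le\kappa N$, and
\[
\|W_0^\tau\|\le\sigma^\tau\|Z^{\tau-1}\|\,\|Z\|
\le\kappa^2\sigma^\tau\le\gamma/S\le\tfrac12 .
\]
Grouping the powers into blocks of length $\tau$ gives
$\sum_{j\ge0}\|W_0^j\|\le2\kappa N=S$. It follows that
$\sum_{j\ge\tau}\|W_0^j\|\le\|W_0^\tau\|S\le\gamma$.

For (c), the first two pairs give $\|BZ^j\|\le2\sqrt m$ and $\|Z^jA_0\|\le2$ for
$0\le j<\tau$. With (b),
\[
\sum_{j\ge0}\|W_0^jA_0\|\le2N+2\gamma\le3N,
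\]
and in the same way $\sum_{j\ge0}\|BW_0^j\|\le3N\sqrt m$. \QEDA

\section{Proof of Lemma \ref{lin}}
If $e_0=0$ and $e_t=W_0e_{t-1}+w_t$, then $e_t=\sum_{j<t}W_0^jw_{t-j}$. So Lemma
\ref{init} gives
\begin{equation}\label{gain}
\|e\|_\infty\le S\|w\|_\infty,\qquad
\|Be\|_\infty\le3N\sqrt m\,\|w\|_\infty .
\end{equation}
We use this three times. The hidden states at $\theta$ satisfy
\[
h_t=W_0h_{t-1}+A_0x_t+(W-W_0)h_{t-1}+(A-A_0)x_t .
\]
The input $A_0x_t$ contributes at most $3N$ to $\|h\|_\infty$, by Lemma
\ref{init}(c). Thus $\|h\|_\infty\le3N+S\omega(\|h\|_\infty+1)$. Since
$S\omega\le\frac12$, we get $\|h\|_\infty+1\le8N$.

The derivative $\dot h$ in the direction $\dot\theta=(\dot W,\dot A)$ satisfies
$\dot h_t=W_0\dot h_{t-1}+w_t$, where
\[
w_t=(W-W_0)\dot h_{t-1}+\dot Wh_{t-1}+\dot Ax_t .
\]
Hence $\|w\|_\infty\le S\omega\|w\|_\infty+8N\|\dot\theta\|$, and so
$\|w\|_\infty\le16N\|\dot\theta\|$. Now (\ref{gain}) gives (\ref{jac}), and also
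$\|\dot h\|_\infty\le16NS\|\dot\theta\|$.

Finally take $\dot\theta=\theta^*-\theta=(W_0-W,A^*-A)$, and let $h^*$ be the
hidden states at $\theta^*$. Combining the three recurrences, $e=h+\dot h-h^*$
satisfies
\[
e_t=W_0e_{t-1}+(W-W_0)\dot h_{t-1}.
\]
So $\|Be\|_\infty\le3N\sqrt m\cdot\omega\cdot16NS\|\dot\theta\|$, which is
(\ref{taylor}). \QEDA

\section{Proof of Lemma \ref{loss}}\label{app:loss}
The lower bound is the subgradient inequality at $v$. For the upper bound,
evaluate $\phi$ at $v+\lambda z$. Convexity and (\ref{lip}) give
\begin{align*}
\phi(u)+\langle z,v+\lambda z-u\rangle&\le\phi(v+\lambda z)\\
&\le\phi(v)+(\ell+l_0\lambda\|z\|)\lambda\|z\| .
\end{align*}
Rearrange, using $l_0\lambda\le\frac14$ and
$\ell\|z\|\le\ell^2+\frac14\|z\|^2$. \QEDA

\section{Existence: Proof of Theorem \ref{exist}}\label{app:exist}
We add two events to that of Lemma \ref{init}. Neither depends on the target.

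First, $H^+H$ is an orthogonal projection of rank at most $\tau d_y$, and it is
independent of $A_0$. Given $H$, the number $\sqrt m\,\|H^+HA_0\|_F$ is therefore
the length of a standard Gaussian vector of dimension at most $\tau d^2$. Apply
Lemma \ref{gauss} with $n_2=1$ and $s=\sqrt\tau$. Except with probability
$2e^{-\tau/2}\le\delta/4$,
\begin{equation}\label{head}
\sqrt m\,\|H^+HA_0\|_F\le3d\sqrt\tau .
\end{equation}

Second, averaging over $B$ and $A_0$ gives
\[
\E\big[\|BW_0^jA_0\|_F^2\,\big|\,W_0\big]
=\frac dm\|W_0^j\|_F^2\le d\,\|W_0^j\|^2 .
\]
By the inequalities of Jensen and Markov, except with probability $\delta/2$,
\begin{equation}\label{tail}
\sum_{j\ge\tau}\|BW_0^jA_0\|
\le\frac{2\sqrt d}{\delta}\sum_{j\ge\tau}\|W_0^j\| .
\end{equation}

All three events hold with probability at least $1-\delta$. Assume that they do,
take any system in $\cS$, and define $A^*$ by (\ref{astar}). Since
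$\rho_C\le\sigma$, we have $\|Y\|_F\le c_\rho\sqrt{\tau d_y}$. Lemma
\ref{init}(a) gives $\|H^+\|\le2\sqrt{d_y/m}$ and $\|B\|\le2\sqrt m$. With
(\ref{head}),
\[
\sqrt m\,\|A^*-A_0\|_F\le2c_\rho d_y\sqrt\tau+3d\sqrt\tau\le R .
\]
By (\ref{match}), only the lags $j\ge\tau$ contribute to the error. Write
$A^*=A_0+(A^*-A_0)$ and use (\ref{tail}), Lemma \ref{init}(b) and (\ref{tau}):
\begin{align*}
\|f(\theta^*,x)-\ty(x)\|_\infty
&\le\sum_{j\ge\tau}\|BW_0^jA^*-GC^jD\|\\
&\le\frac{2\sqrt d\,\gamma}{\delta}+2R\gamma+c_\rho N\sigma^\tau\\
&\le\frac{4R\gamma}{\delta}\le\frac{\epsilon}{2\ell}.
\end{align*}
This is (\ref{comp}). \QEDA

\section{Proof of Corollary \ref{source}}\label{app:source}
We have $\sigma\le\rho_0$, so $N\le N_0$ and $J\ell=\cO(l_0N_0^3)$. Also
$b^2\ge\log(1/\delta)\ge1$. Substituting $\nu$, the given parameters are
\begin{gather*}
\alpha=\Theta\Big(\frac{\epsilon^3}{T_{max}^4b^8l_0^6N_0^{12}}\Big),\qquad
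\alpha K=\Theta\Big(\frac{T_{max}^4b^2}{\epsilon}\Big),\\
K=\Theta(T_{max}^8b^{10}l_0^6N_0^{12}\epsilon^{-4}),\\
m=\Omega(T_{max}^{32}b^{34}l_0^{24}N_0^{40}\epsilon^{-14}+\delta^{-1}).
\end{gather*}
In particular $\log\Lambda=\cO(\log m)$, so $\tau=\cO(T_{max}b^2)$. Hence
\begin{gather*}
R^2=\cO(T_{max}b^2),\qquad S^2=\cO(T_{max}^3b^6N_0^2),\\
\Delta=\cO(T_{max}^4b^2l_0N_0^3/\epsilon).
\end{gather*}
Up to constant factors, (\ref{cond}) and (\ref{condK}) therefore follow from
\begin{gather*}
\alpha\le\epsilon/(l_0^2N_0^6),\qquad \alpha K\ge T_{max}b^2/\epsilon,\\
m\ge T_{max}^{19}b^{14}l_0^6N_0^{20}\epsilon^{-6},\qquad
K\ge T_{max}^8b^6l_0^4N_0^{12}\epsilon^{-4}.
\end{gather*}
The given parameters satisfy all four, again up to constant factors. To absorb
these factors, apply Theorems \ref{main} and \ref{gen} with $\epsilon$ replaced
by a large constant multiple of itself. This does not increase $\tau$, $R$, $S$
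or $\Delta$, and it relaxes each of the four conditions by at least that
multiple. \QEDA

\end{document}
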